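# Generalization Error Curves for Spectral Algorithms under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gan, Shi and Lin obtained the generalization error of analytic spectral algorithms up to a factor $1+o_{\mathbb P}(1)$, for eigenvalues of order $j^{-\beta}$ and regularization $\lambda=n^{-\theta}$ with $\theta<\beta$. They assume a "regular RKHS" condition on the eigenfunctions, which for Sobolev-type kernels excludes every continuous input density that vanishes on its support. We show that it should be replaced by a condition on the kernel alone, the decay exponent $a_0$ of its squared Kolmogorov widths. For every continuous kernel, $\beta\le2$ and source exponent above $1-1/\beta$, the threshold up to which the curve holds for all input distributions is exactly $\theta=\beta/(\beta-a_0)$. For the Laplace kernel and the ReLU neural tangent kernel, the curve therefore holds on the whole range for every input density. For smooth Matérn kernels the threshold drops to $\beta/(\beta-1)$, and the error can diverge while the curve tends to zero. We also prove a constant lower bound in the interpolating regime.

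## 1 Introduction

Wide neural networks trained by gradient descent behave like kernel methods [2], which has renewed interest in the exact generalization error of these methods. Let $\hat f_\lambda$ be the spectral estimator with filter $\varphi_\lambda$, computed from $n$ observations with inputs $X$, regression function $f^*$ and noise variance $\sigma^2$. Li, Gan, Shi and Lin [1] proved the *generalization error curve*

$$
\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\,\big|\,X\big]=(1+o_{\mathbb P}(1))\Big(\mathcal R^2_\varphi(\lambda;f^*)+\frac{\sigma^2}{n}\mathcal N_{2,\varphi}(\lambda)\Big)\tag{1}
$$

for eigenvalues $\lambda_j\asymp j^{-\beta}$ and $\lambda=\Omega(n^{-\theta})$, $\theta<\beta$. The two deterministic terms are defined in (5).

Their theorem requires the RKHS to be *regular*, which is a uniform bound on sums of squared eigenfunctions. Eigenfunctions depend on the input distribution, or *design*, and [1] verifies the bound for three symmetric designs. For a Matérn kernel on $[0,1]$ it already fails for the density $6x(1-x)$. Without regularity, the authors of [1] expect their method to stop at $\theta=1/\alpha_0$, where $\alpha_0$ is the embedding index.

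In this paper we determine how much of this assumption is needed. Let $\theta^*$ be the threshold up to which (1) holds for *all* designs with decay $\beta$. Let $s$ be the source exponent of $f^*$, and let $a_0\le\beta-1$ be the decay exponent of the squared Kolmogorov widths of the kernel. For $s>1-1/\beta$, and for ridge regression, iterated ridge, gradient flow and gradient descent, we prove

$$
\frac{\beta}{\beta-\min(a_0,1)}\ \le\ \theta^*\ \le\ \frac{\beta}{\beta-a_0}
$$

for every continuous kernel. The two sides agree when $\beta\le2$. In that case the full range of [1] is valid for all designs if and only if $a_0=\beta-1$.

For a kernel of Sobolev order $m$ in dimension $d\ge2$, with $\beta=2m/d$, we obtain the following values.

| | $m\le d$ (includes Laplace and ReLU NTK) | $m>d$ |
|---|---|---|
| $s>1-1/\beta$ | $\theta^*=\beta$ | $\theta^*=\beta/(\beta-1)$ |
| $s<1-1/\beta$ | $\theta^*=1$ | $\theta^*=1$ |

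When $\lambda\ll1/n$ and the design is irregular, the regularized empirical and population covariance operators need not be comparable, so the concentration argument of [1] is unavailable. We bound a trace discrepancy between them instead, by counting sample points of large leverage. For the converse, we construct two designs that generate almost the same samples but have very different curves.

### 1.1 Related works

**Exact learning curves.** The order of the curve of kernel ridge regression (KRR) was found in [3] under $\alpha_0=1/\beta$. Velikanov, Panov and Yarotsky [4] derived the formula in (1) for two data models and conjectured that it is universal under noise. Our results prove this universality over designs for rough kernels and locate its limit for smooth ones. Deterministic equivalents that remain valid at $\lambda\asymp n^{-\beta}$ are given in [5, 6, 7], under concentration assumptions on the features. The instance-wise bounds of [8, 9] are sharp up to constants, and [10] treats growing dimension. We know of no earlier result that gives (1) for $\lambda\ll1/n$ and arbitrary input densities.

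**Distribution-free bounds.** The closest technique is the exchangeability argument of Mourtada and Rosasco [11]. It bounds the expected variance of KRR with a factor $1+\kappa^2/(n\lambda)$, which diverges below $\lambda=1/n$. Proposition 4.4 starts from their argument and replaces $\kappa^2$ by an average of widths. It also bounds the gap in the Opper–Vivarelli inequality [12] for Gaussian process regression, whose tightness at fixed $\lambda$ was studied in [13]. Widths bound the eigenvalues for every design by Ismagilov's theorem [14], and Takhanov [15] showed that they describe the worst-case decay and deduced upper rates.

**Rough targets and interpolation.** The value $s=1-1/\beta$ is familiar from upper bounds for misspecified problems [16, 17, 18]. Constant lower bounds for overfitted Sobolev estimators were proved in [19, 20] for densities bounded above and below. Under regularity, [1] gives the lower bound $(\ln n)^{-4}$.

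## 2 Preliminaries

### 2.1 Reproducing kernel Hilbert space

Let $\mathcal X$ be a compact metric space and $k$ a real continuous positive semi-definite kernel with $k(x,x)\le\kappa^2$. Its RKHS is $\mathcal H$, and $k_x=k(x,\cdot)$. For a finite measure $\pi$ with total mass $|\pi|$, put

$$
T[\pi]=\int k_x\otimes k_x\,d\pi(x),\qquad \mathcal N_\pi(\lambda)=\operatorname{Tr}\,T[\pi](T[\pi]+\lambda)^{-1}.
$$

A design is a Borel probability measure $\mu$, not necessarily of full support. We write $T=T[\mu]$, $T_\lambda=T+\lambda$, $\mathcal N=\mathcal N_\mu$ and $L^2=L^2(\mu)$. If $S_k:\mathcal H\to L^2$ is the natural map, then $T=S_k^*S_k$, so $\|f\|_{L^2}=\|T^{1/2}f\|_{\mathcal H}$. We also write $T$ for $S_kS_k^*$. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with eigenfunctions $e_j$ orthonormal in $L^2$.

**Assumption 1 (Eigenvalue decay).** $\lambda_j\asymp j^{-\beta}$ for some $\beta>1$.

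We then say that $\mu$ has decay $\beta$. In this case $\mathcal N(\lambda)\asymp\lambda^{-1/\beta}$.

**Interpolation spaces.** Let $[\mathcal H]^t$ be the space of $f=\sum_jf_je_j$ with $\|f\|^2_{[\mathcal H]^t}=\sum_j\lambda_j^{-t}f_j^2<\infty$. The embedding index $\alpha_0\in[1/\beta,1]$ is the infimum of the $\alpha$ for which $[\mathcal H]^\alpha$ embeds in $L^\infty(\mu)$. This embedding holds exactly when $\sum_j\lambda_j^\alpha e_j^2\in L^\infty(\mu)$ [16, Theorem 9]. Hence the leverage function $\ell_\lambda(x)=\langle k_x,T_\lambda^{-1}k_x\rangle$ satisfies, $\mu$-almost everywhere,

$$
\ell_\lambda\le\kappa^2/\lambda,\qquad \ell_\lambda\le C_\alpha\lambda^{-\alpha}\quad(\alpha_0<\alpha\le1).\tag{2}
$$

**Regular RKHS.** The condition imposed in [1], for a design of full support, is

$$
\sup_x\sum_{j:\lambda_j\ge\rho}e_j(x)^2\le C\,\#\{j:\lambda_j\ge\rho\}\quad\text{for all }\rho>0.\tag{R}
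$$

It implies $\ell_\lambda\le C\mathcal N(\lambda)$ and $\alpha_0=1/\beta$ [1]. We never assume it.

**Kolmogorov widths.** For $j\ge0$ define

$$
w_j=\inf_{\dim V\le j}\ \sup_{x\in\mathcal X}\operatorname{dist}_{\mathcal H}(k_x,V)^2,\qquad a_0=\sup\{a\ge0:w_j=O(j^{-a})\},
$$

where $V$ ranges over subspaces of $\mathcal H$. These numbers do not involve the design, and $w_j\downarrow0$ by compactness. By Ky Fan's principle, the eigenvalues of $T[\pi]$ after the $j$-th sum to at most $\int\operatorname{dist}(k_x,V)^2d\pi$ whenever $\dim V\le j$. This gives Ismagilov's inequality

$$
\sum_{i>j}\lambda_i(T[\pi])\le|\pi|\,w_j.\tag{3}
$$

So Assumption 1 forces $a_0\le\beta-1$. Under (R) we have $\sum_{\lambda_i<\rho}\lambda_ie_i(x)^2\le2\rho\,\ell_\rho(x)\le C\rho^{1-1/\beta}$, and therefore $w_j=O(j^{1-\beta})$.

**Example (Sobolev kernels).** Let $\mathcal X$ be a compact set with nonempty interior in a flat $d$-dimensional torus or in $\mathbb S^d$. This covers compact domains of $\mathbb R^d$. We call $k$ a *Sobolev kernel of order* $m>d/2$ if $\mathcal H$ is the space of restrictions of $H^m$ to $\mathcal X$, with an equivalent norm. The Matérn kernel of smoothness $\nu$ has order $\nu+d/2$. The Laplace kernel has order $(d+1)/2$, and so does the neural tangent kernel (NTK) on $\mathbb S^d$ of a fully connected ReLU network with biases [21, 22].

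**Proposition 2.1.** *Let $k$ be a Sobolev kernel of order $m$ and put $\beta=2m/d$. Then $w_j=O(j^{1-\beta})$, and every design with a nonzero absolutely continuous part has decay $\beta$. If such a design satisfies (R), then $\mu(B(x,r))\ge cr^d$ for all $x$ in its support and all small $r$.*

The proof is in Appendix B.1.

### 2.2 Spectral algorithm

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\sim\mu$ and $f^*(x)=\mathbb E[y\mid x]$. Put

$$
T_X=\frac1n\sum_ik_{x_i}\otimes k_{x_i},\qquad T_{X\lambda}=T_X+\lambda,\qquad \hat f_\lambda=\varphi_\lambda(T_X)\frac1n\sum_iy_ik_{x_i},
$$

and $\psi_\lambda(z)=1-z\varphi_\lambda(z)$. Let $D_\lambda\subset\mathbb C$ be the union of the triangle $\{|\operatorname{Im}z|\le\operatorname{Re}z+\lambda/2,\ \operatorname{Re}z\le\kappa^2\}$ and the half-disc $\{|z-\kappa^2|\le\kappa^2+\lambda/2,\ \operatorname{Re}z\ge\kappa^2\}$. Every filter admitted in [1] satisfies the next assumption.

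**Assumption 2 (Analytic filter).** On $[0,\kappa^2]$, both $\varphi_\lambda$ and $\psi_\lambda$ are nonnegative, and $\psi_\lambda$ is nondecreasing in $\lambda\in(0,1)$. Moreover, $\varphi_\lambda$ is analytic near $D_\lambda$, and for some constants $E,F$,

$$
|(z+\lambda)\varphi_\lambda(z)|\le E,\qquad|(z+\lambda)\psi_\lambda(z)|\le F\lambda\qquad(z\in D_\lambda).
$$

One converse result also uses

$$
(z+\lambda)\varphi_\lambda(z)\ge c>0\qquad(0\le z\le\kappa^2).\tag{4}
$$

The four examples of [1] are KRR, iterated ridge, gradient flow and gradient descent. They satisfy (4) with $c=1$, since each has $\psi_\lambda(z)\le\lambda/(z+\lambda)$.

### 2.3 Notations

The constants $c,C>0$ do not depend on $n$ or $\lambda$ and may vary between occurrences. The symbols $O_{\mathbb P},o_{\mathbb P},\Omega_{\mathbb P}$ have their usual meaning. We put $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$ and often write $\mathcal N$ for $\mathcal N(\lambda)$. Throughout, $\lambda=\lambda(n)\to0$.

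## 3 Main results

### 3.1 More assumptions

**Assumption 3 (Noise).** $\mathbb E[(y-f^*(x))^2\mid x]=\sigma^2>0$ almost surely.

**Assumption 4 (Source).** For some $s>0$, $f^*=\sum_jf_je_j$ lies in $[\mathcal H]^t$ for all $t<s$. If $s\le1-1/\beta$, then also $\sum_{\lambda_j<\lambda}f_j^2=\Omega(\lambda^s)$.

Assumption 4 is implied by the source condition of [1]. It holds with $s=1$ for every $f^*\in\mathcal H$ and every design.

### 3.2 Main theorems

The deterministic terms in (1) are

$$
\mathcal R_\varphi^2(\lambda;f^*)=\sum_j\psi_\lambda(\lambda_j)^2f_j^2,\qquad\mathcal N_{2,\varphi}(\lambda)=\sum_j\big(\lambda_j\varphi_\lambda(\lambda_j)\big)^2.\tag{5}
$$

**Theorem 3.1 (Sufficient conditions).** *Under Assumptions 1–4, the curve (1) holds in each of the following cases.*

*(a) $s>1-1/\beta$ and*

$$
\frac1{\mathcal N(\lambda)}\sum_{0\le j<\mathcal N(\lambda)}w_j=o(n\lambda).\tag{W}
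$$

*(b) $\lambda=\Omega(n^{-\theta})$ for some $\theta<1/\alpha_0$.*

Now fix the kernel, the filter, $s$, and an exponent $\beta$ attained by some design. Let $\theta^*$ be the supremum of the $\theta\in(0,\beta)$ such that (1) holds for every $\lambda=\Omega(n^{-\theta})$ and every data distribution satisfying Assumptions 1, 3 and 4 with these exponents.

**Theorem 3.2 (The exact condition).** *Let $s>1-1/\beta$, and let the filter satisfy Assumption 2 and (4). For every continuous kernel,*

$$
\frac{\beta}{\beta-\min(a_0,1)}\le\theta^*\le\frac{\beta}{\beta-a_0}.
$$

*In particular, if $\beta\le2$, then $\theta^*=\beta/(\beta-a_0)$, and $\theta^*=\beta$ if and only if $w_j=j^{1-\beta+o(1)}$.*

**Theorem 3.3 (Sobolev kernels).** *Let $k$ be a Sobolev kernel of order $m$, put $\beta=2m/d$, and let Assumptions 2–4 hold.*

*(i) Let $s>1-1/\beta$. For every design with decay $\beta$, in particular for every design with a density, (1) holds provided that*

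$$
n^\beta\lambda\to\infty\ \ (m<d),\qquad\frac{n^2\lambda}{\ln^2n}\to\infty\ \ (m=d),\qquad n^{\beta/(\beta-1)}\lambda\to\infty\ \ (m>d).
$$

*(ii) Let $m>d/2+1$. For every sequence $\lambda(n)\to0$ there is a design with a density such that, along a subsequence, with probability tending to one and for every $f^*$,*

$$
\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\mid X\big]\ge\frac{\sigma^2}{n^2\lambda\ln n}.
$$

*Hence $\theta^*=\beta/(\beta-1)$ if $m>\max(d,d/2+1)$ and $s>1-1/\beta$.*

*(iii) Let $s<1-1/\beta$ and $1<\theta<\beta(1-s)$. There are a design with a smooth density and $\alpha_0=1$, and a regression function with exponent $s$, for which (1) fails at $\lambda=n^{-\theta}$. Hence $\theta^*=1$.*

**Theorem 3.4 (Interpolating regime).** *Let Assumptions 1–3 hold with any $\beta>1$, and let $w_j=O(j^{1-\beta})$. If $n^\beta\lambda\to\infty$, the left side of (1) is at least $(1-o_{\mathbb P}(1))\sigma^2\mathcal N_{2,\varphi}(\lambda)/n$. If $\lambda=O(n^{-\beta})$, it is $\Omega_{\mathbb P}(\sigma^2)$.*

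### 3.3 Discussion

**The embedding index.** Theorem 3.1(b) proves the extension anticipated in [1] and contains their curve as the case $\alpha_0=1/\beta$. The index does not determine the range of validity, however. With the Laplace kernel, the design of Theorem 3.3(iii) has $\alpha_0=1$, yet (1) holds for all $\theta<\beta$ once $s>1/(d+1)$.

**Smooth kernels.** A smooth kernel can estimate a derivative from a tight cluster of noisy observations and extrapolate it to an unsampled region. This is the mechanism of Theorem 3.3(ii). For $2<\theta<\beta$, the error then diverges along a subsequence while the right side of (1) tends to zero.

**Gaussian process learning curves.** Our central quantity is

$$
\Delta_n(\lambda)=\mathbb E\operatorname{Tr}(TT_{X\lambda}^{-1})-\mathcal N(\lambda).
$$

Suppose that $f^*$ is a centered Gaussian process with covariance $\sigma^2k/(n\lambda)$. The mean error of KRR is then $\sigma^2(\mathcal N+\Delta_n)/n$, and the mean of its curve is $\sigma^2\mathcal N/n$. For a single design, $\Delta_n=o(\mathcal N)$ is thus necessary and sufficient for this averaged curve. Our proof of Theorem 3.1(a) shows that the same condition gives (1) for every analytic filter and every fixed target with $s>1-1/\beta$.

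**Interpolating regime.** Since (R) implies $w_j=O(j^{1-\beta})$, Theorem 3.4 removes the factor $(\ln n)^{-4}$ from [1] under a weaker hypothesis. It covers every Sobolev kernel with every input density.

## 4 Proof

### 4.1 Proof sketch

Put $h(z)=z\varphi_\lambda(z)^2$ and $\tilde f_\lambda=\mathbb E[\hat f_\lambda\mid X]$. Under Assumption 3, the left side of (1) equals

$$
\|\tilde f_\lambda-f^*\|_{L^2}^2+\mathbf{Var}(\lambda),\qquad\mathbf{Var}(\lambda)=\frac{\sigma^2}n\operatorname{Tr}\big(Th(T_X)\big).
$$

Define

$$
A=T_\lambda^{-1/2}T_{X\lambda}T_\lambda^{-1/2},\qquad\Xi=T_{X\lambda}^{-1/2}(T_X-T)T_\lambda^{-1/2},\qquad Y=\operatorname{Tr}(TT_\lambda^{-1}\Xi^*\Xi).
$$

Expanding gives $\Xi^*\Xi=A+A^{-1}-2I$. Since $\mathbb EA=I$, we obtain

$$
\mathbb EY=\Delta_n(\lambda),\qquad0\le Y\le\mathcal N\|\Xi\|^2,\qquad\|A^{-1}\|\le2+\|\Xi\|^2.\tag{6}
$$

Section 4.3 bounds $\Delta_n$ by the widths. Section 4.4 shows that $Y=o_{\mathbb P}(\mathcal N)$ suffices for the variance, even if $\|\Xi\|$ diverges. Section 4.5 treats the bias, for which a crude bound on $\|\Xi\|$ is enough. Section 4.6 proves the converse in Theorem 3.2. The Sobolev counterexamples are in Appendix B.

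### 4.2 Fundamental controls

**Lemma 4.1.** *For finite measures $\pi,\pi'$, $\rho>0$ and $j\ge0$,*

$$
\int\big\langle k_x,(T[\pi+\pi']+\rho)^{-1}k_x\big\rangle\,d\pi(x)\le\mathcal N_\pi(\rho)\le j+\frac{|\pi|w_j}\rho .
$$

*Moreover, $\mathcal N_{\pi+\pi'}\le\mathcal N_\pi+\mathcal N_{\pi'}$.*

*Proof.* The first inequality holds because inversion reverses the operator order, and subadditivity follows from it. For the second, bound the first $j$ terms of $\mathcal N_\pi$ by one and apply (3) to the rest. ∎

**Lemma 4.2.** *Under Assumption 2, the following hold for small $\lambda$.*

*(i) $|z-u|\ge(u+\lambda)/3$ for $z\in\partial D_\lambda$ and $u\in[0,\kappa^2]$. Also $\oint_{\partial D_\lambda}|z+\lambda|^{-1}|dz|\le C\ln\lambda^{-1}$.*

*(ii) $|h(u)-h(u')|\le L\,|(u+\lambda)^{-1}-(u'+\lambda)^{-1}|$ on $[0,\kappa^2]$, where $L=5E^2$.*

*(iii) $\frac14\#\{j:\lambda_j\ge2F\lambda\}\le\mathcal N_{2,\varphi}(\lambda)\le E^2\mathcal N(\lambda)$.*

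*(iv) $\frac14\sum_{\lambda_j<\lambda/(2E)}f_j^2\le\mathcal R_\varphi^2(\lambda;f^*)\le(F\lambda)^t\|f^*\|^2_{[\mathcal H]^t}$ for $0<t\le1$.*

*Proof.* (i) The distance from $u$ to the two segments of $\partial D_\lambda$ is at least $(u+\lambda/2)/\sqrt2$, and its distance to the arc is at least $\kappa^2+\lambda/2$. The integral is bounded using $|z+\lambda|\ge\operatorname{Re}z+\lambda$.

(ii) On $D_\lambda$ we have $|z|\le|z+\lambda|$, so $|h(z)|\le E^2/|z+\lambda|$. Cauchy's estimate on the disc of radius $(u+\lambda)/3$ about $u$ gives $|h'(u)|\le5E^2/(u+\lambda)^2$. Now integrate.

(iii), (iv) Use $\psi_\lambda(u)\le\min(1,F\lambda/u)$ and $u\varphi_\lambda(u)\le Eu/(u+\lambda)$. ∎

In particular, $\mathcal N_{2,\varphi}(\lambda)\asymp\mathcal N(\lambda)$ under Assumption 1.

**Lemma 4.3.** *Let $b$ be either $\kappa^2/\lambda$ or an almost-everywhere bound on $\ell_\lambda$ with $b\ln\lambda^{-1}=o(n)$. Put $v=b\ln(\lambda^{-1})/n$. Then $\|\Xi\|^2=O_{\mathbb P}(v)$.*

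*Proof.* Fix $\delta>0$ and $\rho\ge\lambda$, and let $b_\rho$ bound $\ell_\rho$. The centered operators $T_\rho^{-1/2}(k_{x_i}\otimes k_{x_i}-T)T_\rho^{-1/2}$ have norm at most $b_\rho$ and second moment at most $b_\rho TT_\rho^{-1}$. The ratio of the trace of $TT_\rho^{-1}$ to its norm is at most $C/\lambda$. By Lemma A.1, with probability at least $1-\delta$,

$$
\|T_\rho^{-1/2}(T_X-T)T_\rho^{-1/2}\|\le C_\delta(v_\rho+\sqrt{v_\rho}),\qquad v_\rho=b_\rho\ln(\lambda^{-1})/n.
$$

Choose $c_\delta\le1$ so that the right side is at most $1/2$ when $v_\rho\le c_\delta$.

If $v\le c_\delta$, take $\rho=\lambda$. Then $\|\Xi\|^2\le2\|A-I\|^2\le8C_\delta^2v$.

Otherwise, for large $n$ we have $b=\kappa^2/\lambda$. Take $\rho=\lambda v/c_\delta$ and $b_\rho=\kappa^2/\rho$. Then $T_\rho/2\preceq T_{X\rho}\preceq2T_\rho$, so the spectrum of $A$ lies in $[\lambda/(2\rho),2\rho/\lambda]$. Hence $\|\Xi\|^2\le2\rho/\lambda=2v/c_\delta$. ∎

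### 4.3 The leave-one-out argument

The first step below follows [11]. The counting step is related to the bounds on the eluder dimension in [23].

**Proposition 4.4.** *For every design, every $n\ge1$ and every $\lambda>0$,*

$$
0\le\Delta_n(\lambda)\le\frac{32}{n\lambda}\sum_{0\le j<\mathcal N(\lambda)}w_j.
$$

*Proof.* Nonnegativity follows from (6). Draw $n+1$ points from $\mu$, and put $\gamma=n\lambda$, $k_i=k_{x_i}$ and $G=\sum_{i\le n+1}k_i\otimes k_i$. Define

$$
p_i=\langle k_i,(G-k_i\otimes k_i+\gamma)^{-1}k_i\rangle,\qquad q_i=\langle k_i,(G+\gamma)^{-1}k_i\rangle .
$$

Then $\mathbb E\operatorname{Tr}(TT_{X\lambda}^{-1})=n\mathbb Ep_1$, and $q_i=p_i/(1+p_i)$ by the Sherman–Morrison formula. Concavity of $G\mapsto\operatorname{Tr}G(G+\gamma)^{-1}$ gives

$$
\mathbb E\sum_iq_i\le\mathcal N\Big(\frac\gamma{n+1}\Big)\le\frac{n+1}n\mathcal N(\lambda).\tag{7}
$$

Hence $\Delta_n\le n\mathbb E(p_1-q_1)\le\mathbb E\sum_i\min(p_i,p_i^2)$. Since $\min(p,p^2)\le2\int_0^p\min(t,1)\,dt$,

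$$
\Delta_n\le2\int_0^\infty\mathbb EZ(t)\,dt,\qquad Z(t)=\min(t,1)\,\#\{i:p_i>t\}.
$$

If $p_i>t$, then $q_i\ge\min(t,1)/2$. So (7) gives $\mathbb EZ(t)\le4\mathcal N$.

Let $j(u)=\#\{j\ge0:w_j>u\}$, so that $w_{j(u)}\le u$. We claim that every configuration of points satisfies

$$
Z(t)\le4j(\gamma t/4).\tag{8}
$$

For $t\le1$, let $I=\{i:p_i>t\}$. Lemma 4.1 with $\pi=\sum_{i\in I}\delta_{x_i}$ and $\rho=\gamma$ gives

$$
\frac{t|I|}2\le\sum_{i\in I}q_i\le j(\gamma t/4)+\frac{t|I|}4,
$$

which is (8). For $t>1$, replacing $\gamma$ by $t\gamma$ decreases each $p_i$ by a factor of at most $t$. So (8) follows from the case $t=1$ with regularization $t\gamma$.

Combining the two bounds on $\mathbb EZ(t)$,

$$
\Delta_n\le\frac{32}\gamma\int_0^\infty\min(\mathcal N,j(u))\,du\le\frac{32}\gamma\int_0^\infty\#\{0\le j<\mathcal N:w_j>u\}\,du .
$$

The last integral equals $\sum_{0\le j<\mathcal N}w_j$. ∎

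### 4.4 The variance term

We expand in the eigenbases of both operators. This is the elementary form of a double operator integral [24], which was used for Lipschitz filters in [25].

**Lemma 4.5.** *Under Assumption 2, $V=\operatorname{Tr}(Th(T_X))$ satisfies*

$$
|V-\mathcal N_{2,\varphi}|\le L\big(\sqrt{\mathcal NY}+Y\big).\tag{9}
$$

*There is also a random variable $Y'\ge0$ such that, for every $R\ge1$,*

$$
\mathcal N_{2,\varphi}-V\le\#\{j:\lambda_j>R\lambda\}+L\sqrt{2R\,\mathcal NY'},\qquad\mathbb EY'\le\int\frac{\ell_\lambda^2}{n+\ell_\lambda}\,d\mu.\tag{10}
$$

*Proof.* Let $(u_j,\lambda_j)$ and $(\hat u_i,\hat\lambda_i)$ be complete orthonormal eigensystems of $T$ and $T_X$ in $\mathcal H$, here including zero eigenvalues. The array $P_{ij}=\langle\hat u_i,u_j\rangle^2$ has all row and column sums equal to one. Put

$$
\omega_j=\frac{\lambda_j}{\lambda_j+\lambda},\qquad r_{ij}=\frac{\lambda_j+\lambda}{\hat\lambda_i+\lambda},\qquad\zeta_{ij}=\frac{|r_{ij}-1|}{\sqrt{r_{ij}}}.
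$$

Since $\langle\hat u_i,(T_X-T)u_j\rangle=(\hat\lambda_i-\lambda_j)\langle\hat u_i,u_j\rangle$, we have

$$
\mathcal N=\sum_{i,j}P_{ij}\omega_j,\qquad Y=\sum_{i,j}P_{ij}\omega_j\zeta_{ij}^2,\qquad V-\mathcal N_{2,\varphi}=\sum_{i,j}P_{ij}\lambda_j\big(h(\hat\lambda_i)-h(\lambda_j)\big).
$$

By Lemma 4.2(ii) and $\sqrt{r_{ij}}\le1+\zeta_{ij}$,

$$
\lambda_j|h(\hat\lambda_i)-h(\lambda_j)|\le L\omega_j|r_{ij}-1|\le L\omega_j(\zeta_{ij}+\zeta_{ij}^2).
$$

The Cauchy–Schwarz inequality now gives (9).

For (10), put $Y'=\sum_{i,j}P_{ij}(1-\omega_j)\zeta_{ij}^2$. Each $j$ with $\lambda_j>R\lambda$ contributes at most $\lambda_jh(\lambda_j)\le1$ to $\mathcal N_{2,\varphi}-V$. The other $j$ satisfy $\omega_j\le R(1-\omega_j)$. Since $h\ge0$ and $\lambda_jh(\lambda_j)\le L\omega_j$,

$$
\lambda_j\big(h(\lambda_j)-h(\hat\lambda_i)\big)\le L\omega_j\min(1,|r_{ij}-1|)\le\sqrt2L\,\omega_j\zeta_{ij}.
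$$

Cauchy–Schwarz gives the first part of (10).

To compute $\mathbb EY'$, sum the identity

$$
(1-\omega_j)\zeta_{ij}^2=\omega_j-\frac{\hat\lambda_i}{\hat\lambda_i+\lambda}+\frac{\lambda(\hat\lambda_i-\lambda_j)}{(\lambda_j+\lambda)^2}
$$

against $P_{ij}$. The last term sums to $\lambda\operatorname{Tr}T_\lambda^{-2}(T_X-T)$, which has mean zero. Thus $\mathbb EY'=\mathcal N-\mathbb E\langle k_{x_1},T_{X\lambda}^{-1}k_{x_1}\rangle$.

Put $g=T_\lambda^{-1}k_{x_1}$ and $\ell=\ell_\lambda(x_1)$. If $\ell>0$, then

$$
\langle k_{x_1},T_{X\lambda}^{-1}k_{x_1}\rangle\ge\frac{\ell^2}{\langle g,T_{X\lambda}g\rangle},\qquad\mathbb E[\langle g,T_{X\lambda}g\rangle\mid x_1]\le\ell+\frac{\ell^2}n.
$$

By Jensen's inequality, $\mathbb E[\langle k_{x_1},T_{X\lambda}^{-1}k_{x_1}\rangle\mid x_1]\ge n\ell/(n+\ell)$, and this is trivial if $\ell=0$. Since $\mathcal N=\int\ell_\lambda\,d\mu$, the second part of (10) follows. ∎

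*Proof of Theorem 3.4.* Let $n^\beta\lambda\to\infty$, so that $\mathcal N\to\infty$ and $\mathcal N=o(n)$. The set $B=\{\ell_\lambda>\sqrt{n\mathcal N}\}$ has measure at most $\sqrt{\mathcal N/n}$. Apply Lemma 4.1 to the restriction of $\mu$ to $B$, with $j=\lceil(\mu(B)/\lambda)^{1/\beta}\rceil$. This gives

$$
\mathbb EY'\le\sqrt{\mathcal N/n}\;\mathcal N+\int_B\ell_\lambda\,d\mu\le\sqrt{\mathcal N/n}\;\mathcal N+1+C\big(\mu(B)/\lambda\big)^{1/\beta}=o(\mathcal N).
$$

By (10), $\mathcal N_{2,\varphi}-V\le(CR^{-1/\beta}+o_{\mathbb P}(1))\mathcal N$ for every fixed $R$. This proves the first claim, for $\mathbf{Var}(\lambda)$ alone.

Suppose that the second claim fails. Then there are $\delta>0$ and $\varepsilon_n\to0$ such that $\mathbb P(\mathbf{Var}(\lambda)\le\varepsilon_n\sigma^2)\ge\delta$ along a subsequence. We may assume $\varepsilon_n\ge1/n$. Put $\tilde\lambda=(n\sqrt{\varepsilon_n})^{-\beta}$, which tends to zero and eventually exceeds $\lambda$. Since $h$ is nonincreasing in $\lambda$, the first claim gives

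$$
\mathbf{Var}(\lambda)\ge\mathbf{Var}(\tilde\lambda)\ge(c-o_{\mathbb P}(1))\sigma^2\sqrt{\varepsilon_n},
$$

a contradiction. ∎

### 4.5 The bias term

Let $f_\lambda=\varphi_\lambda(T)S_k^*f^*$, so that $\|f_\lambda-f^*\|_{L^2}=\mathcal R_\varphi(\lambda;f^*)$. We use the contour of [1], in a form that allows $\|\Xi\|$ to be large.

**Proposition 4.6.** *Let Assumption 2 hold, let $f^*\in[\mathcal H]^t$ with $0<t\le1$, and let $v$ be as in Lemma 4.3. Then*

$$
\|\tilde f_\lambda-f_\lambda\|_{L^2}^2=O_{\mathbb P}\big(\lambda^tv\ln^2\lambda^{-1}\big).
$$

*Proof.* Put $g=T_\lambda^{-1}S_k^*f^*\in\mathcal H$ and $r=f^*-g$. Then $S_k^*r=\lambda g$ and

$$
\|r\|_{L^2}^2+\lambda\|g\|_{\mathcal H}^2=\sum_j\frac{\lambda f_j^2}{\lambda_j+\lambda}\le C\lambda^t.\tag{11}
$$

The vector $\xi=n^{-1}\sum_ir(x_i)k_{x_i}-\lambda g$ is centered, and $\tilde f_\lambda=\varphi_\lambda(T_X)(T_{X\lambda}g+\xi)$. With $\chi(z)=(z+\lambda)\varphi_\lambda(z)-1$, we get

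$$
\tilde f_\lambda-f_\lambda=\big(\chi(T_X)-\chi(T)\big)g+\varphi_\lambda(T_X)\xi.
$$

For the first term, note that $\chi=\lambda\varphi_\lambda-\psi_\lambda$, so $|\chi(z)|\le C\lambda/|z+\lambda|$ on $D_\lambda$. In the complexification of $\mathcal H$, Cauchy's formula and the resolvent identity give

$$
T^{1/2}\big(\chi(T_X)-\chi(T)\big)=\frac1{2\pi i}\oint_{\partial D_\lambda}\chi(z)\,\big[T^{1/2}(z-T)^{-1}T_\lambda^{1/2}\big]\,\Xi^*\,\big[T_{X\lambda}^{1/2}(z-T_X)^{-1}\big]\,dz.
$$

By Lemma 4.2(i), the two brackets have norms at most $3$ and $3\lambda^{-1/2}$. The first term therefore has squared $L^2$ norm at most $C\|\Xi\|^2\lambda\|g\|_{\mathcal H}^2\ln^2\lambda^{-1}$. This has the required order by (11) and Lemma 4.3.

For the second term, $\|\varphi_\lambda(T_X)\xi\|_{L^2}^2\le E^2\|A^{-1}\|\,\|T_{X\lambda}^{-1/2}\xi\|_{\mathcal H}^2$, and $\|A^{-1}\|=O_{\mathbb P}(1+v)$ by (6). When $v\le1$, use

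$$
\|T_{X\lambda}^{-1/2}\xi\|_{\mathcal H}^2\le\|A^{-1}\|\,\|T_\lambda^{-1/2}\xi\|_{\mathcal H}^2,\qquad\mathbb E\|T_\lambda^{-1/2}\xi\|_{\mathcal H}^2\le\frac bn\|r\|_{L^2}^2.
$$

When $v>1$, use $\|T_{X\lambda}^{-1/2}\xi\|_{\mathcal H}\le\|r\|_n+\sqrt\lambda\|g\|_{\mathcal H}$ and $\mathbb E\|r\|_n^2=\|r\|_{L^2}^2$. In both cases (11) gives $\|\varphi_\lambda(T_X)\xi\|_{L^2}^2=O_{\mathbb P}(\lambda^tv)$. ∎

If $s>1-1/\beta$, we may take $t>1-1/\beta$ and $b=\kappa^2/\lambda$. For every sequence $\lambda\to0$, this gives

$$
\|\tilde f_\lambda-f_\lambda\|_{L^2}^2=O_{\mathbb P}\big(n^{-1}\lambda^{t-1}\ln^3\lambda^{-1}\big)=o_{\mathbb P}(\mathcal N/n).\tag{12}
$$

If also $\lambda=O(1/n)$, then Lemma 4.2(iv) gives

$$
\mathcal R_\varphi^2(\lambda;f^*)=o(\mathcal N/n).\tag{13}
$$

*Proof of Theorem 3.1.* By (9) and the triangle inequality, it suffices to show that $Y=o_{\mathbb P}(\mathcal N)$ and $\|\tilde f_\lambda-f_\lambda\|_{L^2}^2=o_{\mathbb P}(\mathcal R_\varphi^2+\mathcal N/n)$.

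In case (a), the first statement follows from (6), Proposition 4.4 and Markov's inequality. The second is (12).

In case (b), (2) allows $b=C\lambda^{-\alpha}$ with $\alpha<1/\theta$. Then $v=O(\lambda^\varepsilon)$ for some $\varepsilon>0$, so $Y\le\mathcal N\|\Xi\|^2=o_{\mathbb P}(\mathcal N)$. If $s>1-1/\beta$, use (12). Otherwise $\mathcal R_\varphi^2\ge c\lambda^s$ by Lemma 4.2(iv), and Proposition 4.6 with $s-\varepsilon<t<s$ finishes the proof. ∎

*Proof of the lower bound in Theorem 3.2 and of Theorem 3.3(i).* Suppose $w_j=O(j^{-a})$. The left side of (W) is $O(\mathcal N^{-a})$ if $a<1$, $O(\mathcal N^{-1}\ln\mathcal N)$ if $a=1$, and $O(\mathcal N^{-1})$ if $a>1$. Now substitute $\mathcal N\asymp\lambda^{-1/\beta}$. For Theorem 3.2, let $a$ increase to $\min(a_0,1)$, or take $a=0$ if $a_0=0$. For Theorem 3.3(i), take $a=\beta-1$ by Proposition 2.1. ∎

### 4.6 Necessity of the width condition

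We now prove the upper bound in Theorem 3.2. For a general kernel the variance cannot be computed, so we compare it across two designs. The coupling resembles the Poissonized lower bounds in distribution testing; compare [26].

Fix a design $\mu_0$ with decay $\beta$ and an exponent $\theta$ with $\beta/(\beta-a_0)<\theta<\beta$. Put

$$
Q=\frac{n\,\mathbf{Var}(\lambda)}{\sigma^2\mathcal N_{2,\varphi}(\lambda)}.
$$

Since $\theta>1$, (12) and (13) show that for $\lambda\asymp n^{-\theta}$ the curve is equivalent to $Q\to1$ in probability. Call a finite measure *$\delta$-bad at $(n,\lambda)$* if its normalization satisfies $\mathbb P(Q\notin[1/2,2])\ge\delta$.

**Lemma 4.7.** *Let $G=\sum_i\nu_i\,k_{x_i}\otimes k_{x_i}$ and $G'=\sum_i\nu_i'\,k_{x_i}\otimes k_{x_i}$ be finite sums over the same points, with $\nu_i,\nu_i'\in[1,J]$. For all $\gamma>0$ and $f\in\mathcal H$,*

$$
\|G'^{1/2}(G'+\gamma)^{-1}f\|^2\le J^3\,\|G^{1/2}(G+\gamma)^{-1}f\|^2.
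$$

*Proof.* Let $\Phi$ be evaluation at the points. Put $u=\Phi(G+\gamma)^{-1}f$ and $u'=\Phi(G'+\gamma)^{-1}f$. The resolvent identity gives

$$
u'=u+\Phi(G'+\gamma)^{-1}\Phi^*\operatorname{diag}(\nu_i-\nu_i')\,u.
$$

Since $G'\succeq\Phi^*\Phi$, we have $\|\Phi(G'+\gamma)^{-1}\Phi^*\|\le1$, and so $\|u'\|\le J\|u\|$. Therefore $\sum_i\nu_i'u_i'^2\le J^3\|u\|^2\le J^3\sum_i\nu_iu_i^2$. ∎

**Lemma 4.8.** *There are $\delta,C_0>0$ with the following property. Let $\mu'$ be $\mu_0$ plus finitely many atoms, with $|\mu'|<2$, and let $\eta>0$. Then there are a finitely supported measure $\pi$, an integer $n'\ge1/\eta$ and a parameter $\lambda'$ such that*

$$
|\pi|\le\eta,\qquad\mathcal N_\pi(\rho)\le C_0\rho^{-1/\beta}\ \ (0<\rho\le1),\qquad 2^{1-\theta}\le\lambda'n'^{\,\theta}\le3^{\theta-1},
$$

*and $\mu'+\pi$ is $\delta$-bad at $(n',\lambda')$.*

*Proof.* Fix $a$ with $a_0<a<\beta(1-1/\theta)$; in particular $a<\beta-1$. Put $c_0=\beta(1-1/\theta)-a$ and $J=\lceil1/c_0\rceil$. Let $K>1$ be a constant chosen at the end, and put $\delta=1/(16K)$.

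*Step 1: nearly independent points.* The sequence $j^aw_j$ is unbounded. So there are arbitrarily large $M$ with

$$
w_M\ge M^{-a},\qquad w_j\le(M/j)^aw_M\quad(1\le j\le M).\tag{14}
$$

All limits below are taken along such $M$, with $K$ and $\mu'$ fixed.

Choose $z_0,\dots,z_M$ maximizing the Gram determinant of $k_{z_0},\dots,k_{z_M}$. Each $z_i$ then maximizes the distance from $k_x$ to the span of the other $M$ vectors, so its squared distance is at least $w_M$. Hence the inverse Gram matrix of $z_1,\dots,z_M$ has diagonal entries at most $1/w_M$. By the resulting trace bound, this Gram matrix has at least $M/2$ eigenvalues of size at least $w_M/2$.

*Step 2: the candidates.* Put

$$
\lambda=(K/M)^\beta,\qquad n=\lambda^{-1/\theta},\qquad\gamma=n\lambda,\qquad p=16F\lambda/w_M.
$$

Here $n$ need not be an integer. By (14), $np=O(M^{-c_0})$. Define $p'$ by

$$
1-e^{-np'}=K(1-e^{-np}).\tag{15}
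$$

For large $M$ we have $Kp\le p'\le2Kp$. The candidates for $\pi$ are

$$
\pi_*=p\sum_{i=1}^M\delta_{z_i},\qquad\pi_I=p'\sum_{i\in I}\delta_{z_i}\quad(I\subset\{1,\dots,M\}).
$$

Their masses are at most $Mp'=O(M^{1+a-\beta})\to0$.

For $\rho<M^{-\beta}$, each candidate has $\mathcal N_\pi(\rho)\le M\le\rho^{-1/\beta}$. For $M^{-\beta}\le\rho\le1$, apply Lemma 4.1 with $j=\lceil\rho^{-1/\beta}\rceil\le M$, noting that

$$
Mp'w_j\le C_KM^{1-\beta}(M/j)^a\le C_Kj^{1-\beta}.
$$

Thus every candidate satisfies the required bound on $\mathcal N_\pi$, with $C_0$ independent of $\mu'$ and $\eta$.

It remains to show that, for large $M$, some $\mu'+\pi$ is $\delta$-bad at $(n',\gamma/n')$ for some integer $n'\in[n/2,3n]$. Suppose not.

*Step 3: consequences for Poisson samples.* For a candidate $\pi$, draw a Poisson process with intensity $n(\mu'+\pi)$. Let $G$ be the sum of $k_x\otimes k_x$ over its points, and put

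$$
g(x)=\|G^{1/2}(G+\gamma)^{-1}k_x\|^2,\qquad\mathcal V=\int g\,d(\mu'+\pi).
$$

The number $n'$ of points lies in $[n/2,3n]$ with probability $1-o(1)$. Given $n'$, the points are i.i.d. from the normalization of $\mu'+\pi$. By Assumption 2 and (4), the variance at $\lambda'=\gamma/n'\in[\lambda/3,2\lambda]$ lies between two constant multiples of $\sigma^2\mathcal V$.

For $\pi_*$, the normalized design has at least $M/2$ eigenvalues of size at least $pw_M/4\ge2F\lambda'$. So $\mathcal N_{2,\varphi}(\lambda')\ge M/8$. For $\pi_I$ with $|I|\le2M/K$, subadditivity gives $\mathcal N_{2,\varphi}(\lambda')\le CM/K$ for large $M$, since each added atom contributes at most one to $\mathcal N$. As no candidate is bad,

$$
\mathbb P(n\mathcal V_*\ge c_1M)\ge1-\delta-o(1),\qquad\mathbb P(n\mathcal V_I\le C_1M/K)\ge1-\delta-o(1).\tag{16}
$$

The constants $c_1,C_1$ depend only on $\mu_0$ and the filter.

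Now let $I$ be random, containing each index independently with probability $1/K$. Since $\mathbb P(|I|>2M/K)\to0$, the second bound in (16) still holds.

*Step 4: coupling.* Split each process into its $\mu'$ part and its $\pi$ part. Let $U$ be the set of $i$ such that $z_i$ occurs in the $\pi$ part. By (15), $U$ has the same law under $\pi_*$ as under the random $\pi_I$.

Couple the two experiments so that they share the $\mu'$ part and $U$, and are conditionally independent given these. All multiplicities in the $\pi$ parts are at most $J$, except with probability at most $2M(np')^{J+1}=o(1)$. On this event, Lemma 4.7 gives $g_*\le J^3g_I$ pointwise.

Condition on the first experiment. An index in $U$ belongs to $I$. Any other index belongs to $I$ with probability $e^{-n(p'-p)}/K\ge1/(2K)$. Thus $\sum_{i\in I}g_*(z_i)$ is at most $\Sigma=\sum_{i=1}^Mg_*(z_i)$ and has conditional mean at least $\Sigma/(2K)$. It is therefore at least $\Sigma/(4K)$ with conditional probability at least $1/(4K)$. Since $p'\ge Kp$,

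$$
\mathbb P\big(\mathcal V_I\ge\mathcal V_*/(4J^3)\big)\ge\frac1{4K}-o(1).
$$

Because $2\delta<1/(4K)$, this event meets both events in (16). Hence $K\le4J^3C_1/c_1$. Choosing $K$ larger than this gives a contradiction. ∎

*Proof of the upper bound in Theorem 3.2.* Apply Lemma 4.8 repeatedly. This gives measures $\pi_l$, integers $n_l\uparrow\infty$ and parameters $\lambda(n_l)\asymp n_l^{-\theta}$ such that $\mu_0+\pi_1+\dots+\pi_l$ is $\delta$-bad at $(n_l,\lambda(n_l))$. Let $M_l$ be $l$ plus the total number of atoms of $\pi_1,\dots,\pi_l$.

For fixed $(n,\lambda)$, the law of the sample depends continuously on the design in total variation. So do $\mathcal N_{2,\varphi}(\lambda)$ and, uniformly over samples, $\mathbf{Var}(\lambda)$. We can therefore choose the successive values of $\eta$ so small that $\bar\mu=\mu_0+\sum_l\pi_l$ has the following properties:

- $|\bar\mu|<2$, and $\sum_{i>l}|\pi_i|\le M_l^{-\beta}$ for every $l$;
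- its normalization $\mu$ satisfies $\mathbb P(Q\notin[2/3,3/2])\ge\delta/2$ at every $(n_l,\lambda(n_l))$.

So (1) fails for $\mu$, and it remains to check that $\mu$ has decay $\beta$. The lower bound follows from $\mu\ge\mu_0/2$. For $M_l^{-\beta}\le\rho<M_{l-1}^{-\beta}$, Lemma 4.1 gives

$$
\mathcal N_\mu(\rho)\le\mathcal N_{\mu_0}(\rho)+M_{l-1}+C_0\rho^{-1/\beta}+\kappa^2\le C\rho^{-1/\beta}.
$$

Since $j\le2\mathcal N_\mu(\lambda_j)$, the upper bound follows. The last sentence of the theorem uses $a_0\le\beta-1$ and $w_j\ge cj^{1-\beta}$, both from (3). ∎

## 5 Conclusion

For $\beta\le2$ and $s>1-1/\beta$, the Kolmogorov widths of the kernel determine the exact threshold up to which the generalization error curve holds for all designs. For the Laplace kernel and the ReLU NTK, the regular RKHS assumption can then be dropped. For smooth Sobolev kernels, and for rough targets, it cannot be dropped beyond the thresholds in Theorem 3.3.

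Some cases remain open. For a general kernel with $a_0>1$, Theorem 3.2 only brackets $\theta^*$. Among Sobolev kernels, we have not determined $\theta^*$ at $s=1-1/\beta$, nor for $s>1-1/\beta$ when $d=1$ and $1<m\le3/2$. Our necessity results concern the class of all designs with a given decay, and the failures occur along subsequences. The densities in Theorem 3.3(ii) may be unbounded, and we do not know the threshold when only bounded densities are allowed.

## Appendix A. Auxiliary results

We use the Bernstein inequality of [27, Theorem 7.7.1] in the Hilbert space form stated in the appendix of [1].

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le b$ and $\mathbb EZ_i^2\preceq W$, where $W$ is trace class. Put $\Lambda=\ln\frac{4\operatorname{Tr}W}{\delta\|W\|}$. With probability at least $1-\delta$,*

$$
\Big\|\frac1n\sum_iZ_i\Big\|\le\frac{2b\Lambda}{3n}+\sqrt{\frac{2\|W\|\Lambda}n}.
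$$

## Appendix B. Omitted proofs

### B.1 Proof of Proposition 2.1

By passing to orthogonal complements, $w_j$ is the infimum, over closed subspaces of codimension at most $j$, of $\sup\|f\|_\infty^2/\|f\|_{\mathcal H}^2$. The eigenvalues have a similar min–max description. Both change by bounded factors under an equivalent norm.

We may therefore take $k(x,x')=\sum_i\tau_i\phi_i(x)\phi_i(x')$. Here the $\phi_i$ are Laplace eigenfunctions of the torus or sphere, orthonormal for the uniform probability measure $\upsilon$, and $\tau_i\asymp i^{-\beta}$ is nonincreasing and constant on eigenspaces. By homogeneity, the sum of $\phi_i(x)^2$ over an eigenspace equals its dimension.

It suffices to consider indices $j$ at which an eigenspace ends, since consecutive such indices have bounded ratio. Truncating the expansion gives $w_j\le\sum_{i>j}\tau_i\le Cj^{1-\beta}$. By (3), $\lambda_j\le Cj^{-\beta}$ for every design.

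If $\mu$ has a nonzero absolutely continuous part, then $\mu\ge c\mathbf 1_B\upsilon$ for some $B$ with $\upsilon(B)>0$. The matrix $(\int_B\phi_i\phi_l\,d\upsilon)_{i,l\le j}$ has spectrum in $[0,1]$ and trace $j\upsilon(B)$. So at least $j\upsilon(B)/2$ of its eigenvalues are at least $\upsilon(B)/2$. On the corresponding subspace, $\|f\|_{L^2(\mu)}^2\ge c\tau_j\|f\|_{H^m}^2$. The min–max principle gives $\lambda_j\ge cj^{-\beta}$.

Finally, $f(x)^2\le\ell_\lambda(x)(\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2)$ for every $f\in\mathcal H$. Apply this to a bump of height one and radius $r$ at $x$. Under (R) it gives $\mu(B(x,r))+C\lambda r^{d-2m}\ge c\lambda^{1/\beta}$. Taking $\lambda=(\varepsilon r)^{2m}$ with a small constant $\varepsilon$ proves the last claim. ∎

### B.2 Proof of Theorem 3.3(ii)

Work in a closed coordinate ball in the interior of $\mathcal X$, and fix $0<\vartheta<\min(1,m-d/2-1)$. On this ball the Sobolev embedding gives $\|f\|_{C^{1,\vartheta}}\le C\|f\|_{\mathcal H}$. Choose disjoint closed balls $B_0,B_1,\dots$ inside it, and a unit vector $e$.

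*The design.* Fix $l\ge1$, and let $B_l$ have center $o$ and radius $R$. We first choose a small $r<\min(R,1)/4$, and then a large $n=n_l\ge4^l$. Put

$$
\delta^2=2^lr^{-2\vartheta}\lambda(n),
$$

and take $n$ so large that $\delta\le r^2$. Let $U,U',Z$ be the balls of radius $\delta^2$ about $o$, $o+\delta e$ and $o+re$. Spread mass $2^{-l-2}$ uniformly on each of $U$ and $U'$, and mass $2^{-l-2}/n$ on $Z$. After doing this for every $l\ge1$, spread the remaining mass on $B_0$.

With probability tending to one as $l\to\infty$, a sample of size $n_l$ misses $Z$ and has at least $2^{-l-3}n_l$ points in each of $U$ and $U'$. We work on this event. For $z\in Z$, put

$$
\Pi(\rho)=\rho\langle k_z,(T_X+\rho)^{-1}k_z\rangle=\sup\{f(z)^2:\|f\|_{\mathcal H}^2+\rho^{-1}\|f\|_n^2\le1\}.
$$

*Upper bound at $\rho_0=2F\lambda$.* Let $f$ be admissible in the supremum. Each of $U$ and $U'$ contains a sample point where $f^2\le2^{l+3}\rho_0=16Fr^{2\vartheta}\delta^2$. Since $f$ is Lipschitz, $|f(o)|+|f(o+\delta e)|\le Cr^\vartheta\delta$. Taylor's formula gives first $|\partial_ef(o)|\le Cr^\vartheta$ and then $|f(z)|\le Cr^{1+\vartheta}$. Thus $\Pi(\rho_0)\le Cr^{2+2\vartheta}$.

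*Lower bound at $\rho_1=\delta^2$.* Let $g$ be smooth, supported in $B_l$, and equal to $\langle x-o,e\rangle$ on $B(o,R/2)$. It does not depend on $r$ or $n$. We have $\|g\|_n\le2\delta$ and $g(z)\ge r/2$. Hence $\Pi(\rho_1)\ge c_lr^2$, where $c_l^{-1}=4(\|g\|_{\mathcal H}^2+4)$. Fix $r$ so small that $Cr^{2\vartheta}\le c_l/4$.

*The variance.* For $0\le u\le\kappa^2$,

$$
\frac{\rho_1}{u+\rho_1}\le\frac{2\rho_0}{u+\rho_0}+4\rho_1h(u).
$$

Indeed, the first term on the right is at least one when $u\le\rho_0$, and $h(u)\ge1/(4u)$ when $u>\rho_0$. Therefore $\langle k_z,h(T_X)k_z\rangle\ge c_lr^2/(8\delta^2)$. Integrating over $Z$ gives

$$
\mathbf{Var}(\lambda)\ge\frac{\sigma^2}n\,\mu(Z)\,\frac{c_lr^2}{8\delta^2}=\frac{c_l'\sigma^2}{n^2\lambda},
$$

where $c_l'>0$ does not depend on $n$. Choosing $n_l$ with $\ln n_l\ge1/c_l'$ proves the bound.

Now let $s>1-1/\beta$ and $\lambda=n^{-\theta}$ with $\theta>\beta/(\beta-1)$. By (13), the curve has order $n^{\theta/\beta-1}=o(n^{\theta-2}/\ln n)$, so (1) fails. Together with part (i), this determines $\theta^*$. ∎

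### B.3 Proof of Theorem 3.3(iii)

Take disjoint balls $B_0,B_1,\dots$ as in Appendix B.2. For $l\ge1$, let $b_l$ be a smooth function supported in $B_l$ and equal to one on a smaller ball. Put a smooth bump of mass $\varepsilon_l=1/(ln_l)$ on that smaller ball, and put the remaining mass in a smooth bump on $B_0$. Let $n_l$ grow so fast that the total density is smooth and $2^l+\|b_l\|_{\mathcal H}\le\ln n_l$.

We have $\|b_l\|_{L^2}^2=\varepsilon_l$. By Hölder's inequality,

$$
\|b_l\|_{[\mathcal H]^t}\le\varepsilon_l^{(1-t)/2}\|b_l\|_{\mathcal H}^t\qquad(0<t<1).
$$

This tends to zero while $\|b_l\|_{L^\infty(\mu)}=1$, so $\alpha_0=1$.

Put $c_l=2^{-l}/\|b_l\|_{[\mathcal H]^s}$, so that $c_l^2\varepsilon_l\ge n_l^{-s-o(1)}$. For signs $\iota_l=\pm1$, define

$$
f^*=\sum_j\lambda_j^{s/2}j^{-1/2}e_j+\sum_l\iota_lc_lb_l.
$$

The first sum lies in $[\mathcal H]^t$ for all $t<s$, and its squared tail below $\lambda$ has order $\lambda^s$. The second lies in $[\mathcal H]^s$, so its squared tail is $o(\lambda^s)$. Hence Assumption 4 holds for every choice of signs.

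With probability at least $1-1/l$, a sample of size $n_l$ misses $B_l$. Then $\tilde f_\lambda$ does not depend on $\iota_l$, so $\|\tilde f_\lambda-f^*\|_{L^2}^2\ge c_l^2\varepsilon_l$ for at least one value of $\iota_l$. Average over independent uniform signs and apply the reverse Fatou lemma. This yields a fixed sign sequence for which the inequality holds with probability at least $1/4$ for infinitely many $l$.

By Lemma 4.2, the curve at $\lambda=n^{-\theta}$ is $O(n^{-\theta t}+n^{\theta/\beta-1})$ for every $t<s$. For $1<\theta<\beta(1-s)$ and $t$ close to $s$, this is smaller than $n^{-s}$ by a power of $n$. So (1) fails and $\theta^*\le1$. Theorem 3.1(b) gives $\theta^*\ge1$. ∎

## References

[1] Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

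[3] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. NeurIPS, 2023.

[4] M. Velikanov, M. Panov, D. Yarotsky. Generalization error of spectral algorithms. ICLR, 2024.

[5] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.

[6] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[7] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[8] G. Lecué, Z. Li, Z. Shang. Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473.

[9] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[10] W. Lu, Q. Lin, Y. Xia, D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212.

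[11] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[12] M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. NIPS 11, 1999.

[13] L. Le Gratiet, J. Garnier. Asymptotic analysis of the learning curve for Gaussian process regression. Mach. Learn., 2015.

[14] R. S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. Funct. Anal. Appl., 1968.

[15] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[16] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. J. Mach. Learn. Res., 2020.

[17] H. Zhang, Y. Li, Q. Lin. On the optimality of misspecified spectral algorithms. arXiv:2303.14942.

[18] L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.

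[19] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.

[20] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

[21] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.

[22] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[23] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NIPS, 2013.

[24] M. Birman, M. Solomyak. Double operator integrals in a Hilbert space. Integral Equations Operator Theory, 2003.

[25] L. Rosasco, E. De Vito, A. Verri. Spectral methods for regularization in learning theory. Technical report, University of Genoa, 2005.

[26] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inform. Theory, 2008.

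[27] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
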